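# OPTIMAL PRIORITY ASSIGNMENT WITH A CONVEX HARD CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single server is shared in discrete time by $K+1$ classes of customers. The arrival vectors are i.i.d. with finite variances, the service requirements are geometric, and the load is less than one. A weighted sum of the average line lengths of classes 1 through $K$ is to be minimized, while the average of a *convex penalty* on class 0 is kept below a given level. The penalty may bear on the line length, on the sojourn times, or on both, and is assumed integrable over a busy period.

We show that, whenever the constraint can be met, a stationary policy of the following form is optimal among all policies. Classes 1 through $K$ are ranked by the *μc rule*. Class 0 climbs through this ranking as its own queue grows longer or older. A coin of fixed bias settles ties between class 0 and at most one other class. The promotions are determined by a Lagrange multiplier and $K$ optimal stopping problems on the state of class 0 alone. A linear penalty gives back the theorem of Nain and Ross. The result also holds for the preemptive multiclass M/M/1 queue.

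## KEYWORDS

Queueing Theory; Constrained Markov Decision Process; Convex Holding Cost; Priority Rule; Optimal Stopping.

## I. INTRODUCTION

Customers of classes $0,1,\ldots,K$, $K\ge1$, arrive at a slotted queue with one server and unlimited waiting room. The arrival vectors $A(t)=(A_0(t),\ldots,A_K(t))$ are i.i.d., with means $\lambda_k$ and finite second moments. Their components may be dependent. In each slot the server attends at most one class. If it attends a nonempty class $k$, the oldest customer of that class leaves with probability $\mu_k\in(0,1]$. We put $\rho_k:=\lambda_k/\mu_k$ and assume $\sum_k\rho_k<1$.

The state of class 0 is the list $x=(x_1\ge x_2\ge\cdots\ge x_{|x|})$ of the ages of its customers, a newcomer having age 1. Let $\mathcal X$ be the set of such lists, and $\mathcal X^*:=\mathcal X\setminus\{\emptyset\}$. Write $dx$ for $x$ without its first entry, with $d\emptyset:=\emptyset$. Write $x\le x'$ if $|x|\le|x'|$ and $x_i\le x_i'$ for all $i\le|x|$.

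A *convex penalty* is a function $h:\mathcal X\to[0,\infty)$ such that $h(\emptyset)=0$ and $h(x)-h(dx)$ is nondecreasing in $x$. The basic examples are

$$h(x)=\varphi(|x|)\qquad\text{and}\qquad h(x)=\sum_i\,[\psi(x_i)-\psi(x_i-1)],$$

where $\varphi$ and $\psi$ are convex, nondecreasing and zero at 0. In the second example a customer with sojourn time $D$ pays $\psi(D)$ in all. Moments of the line length, moments of the delay, and the mean tardiness beyond a deadline can all be expressed in this way.

Let $Z(t)=(X(t),N_1(t),\ldots,N_K(t))$ consist of the class-0 list and the other line lengths when slot $t$ begins. Given constants $c_k\ge0$, we seek to minimize

$$C_z(u):=\limsup_t t^{-1}E_u\Big[\sum_{s=1}^t\sum_{k=1}^Kc_kN_k(s)\,\Big|\,Z(1)=z\Big] \tag{1.1}$$

under the hard constraint

$$V_z(u):=\limsup_t t^{-1}E_u\Big[\sum_{s=1}^t h(X(s))\,\Big|\,Z(1)=z\Big]\le\alpha. \tag{1.2}$$

Randomized, history-dependent and idling policies $u$ are all admitted. Put $\gamma_k:=\mu_kc_k$ and label the classes so that $\gamma_0:=0\le\gamma_1\le\cdots\le\gamma_K$. Let $g_j$ be the static rule that favors larger labels, except that class 0 is placed just above classes $1,\ldots,j$.

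For $h(x)=|x|$, Nain and Ross [12, Theorem 3.1] proved that a feasible problem is solved by tossing a fixed coin between two rules $g_{j-1}$ and $g_j$. Their theorem was carried over to Klimov networks by Makowski and Shwartz [11], and to several constraints by Altman and Shwartz [1] and by Bertsimas, Paschalidis and Tsitsiklis [4]. Girard, Green, Lewis and Xie [6] gave threshold-like solutions for two classes. These works constrain mean line lengths, so that the Lagrangian problem is solved by a static rule such as the *μc rule* [5].

For convex criteria the Lagrangian problem is itself the obstacle. Ansell, Glazebrook, Mitrani and Niño-Mora [2] introduced second-moment constraints and obtained heuristics and lower bounds. Index rules are known to be optimal in the heavy-traffic limit [15] and in the absence of arrivals [13], and Whittle indices serve as heuristics otherwise [3], [10]. The closest exact result known to us is that of Gurushankar, Li, Harchol-Balter and Scheller-Wolf [7]. They treat an unconstrained two-class M/M/1 queue with one convex delay cost and one linear cost, and find the best policy *among nondecreasing index policies*.

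Here we solve (1.1)-(1.2) over all policies, for every $K$ and every convex penalty that satisfies the integrability condition (H) of Section II. In a given state let $\kappa$ be the largest nonempty class among $1,\ldots,K$, with $\kappa:=0$ if there is none. A *promotion rule* is specified by sets

$$\mathcal X^*\supseteq\Pi_1\supseteq\Pi_2\supseteq\cdots\supseteq\Pi_K,$$

each closed upward for the order $\le$. It serves class 0 if $\kappa=0$ or $x\in\Pi_\kappa$, and class $\kappa$ otherwise. Thus the rank of class 0 depends on the state of class 0 only. We prove that, if the constraint can be met, it is optimal to toss a fixed coin between two promotion rules that differ in at most one of the sets $\Pi_k$.

The passage from the Lagrangian to the constrained problem follows [12]. The new step is the exact solution of the Lagrangian problem. We eliminate the classes from the top down, a device used by Klimov [9] and Tsitsiklis [14], and solve at each stage a stopping problem in the manner of Whittle's retirement option [16]. The theorems of those papers do not apply directly, since the value of serving class 0 keeps changing while other classes are served. We show that each elimination leaves a problem of the same kind, with a new convex penalty.

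Section II contains the facts on busy cycles that we need. The optimal policy is constructed in Section III, where several simultaneous constraints are also treated. Section IV gives the thresholds for line-length penalties. The Appendix covers continuous time.

## II. EQUILIBRIUM BEHAVIOR

For a state $y=(x,n_1,\ldots,n_K)$, let $|y|$ be the number of customers, and let $\theta$ be the empty state. For an arrival vector $a$, the state $y\oplus a$ is obtained by adding 1 to every age, appending $a_0$ ones to $x$, and adding $a_k$ to $n_k$. On the class-0 component,

$$x\le x\oplus a,\qquad x\le x'\ \Longrightarrow\ x\oplus a\le x'\oplus a\ \text{ and }\ dx\le dx', \tag{2.1}$$

$$d(x\oplus a)=(dx)\oplus a\qquad(x\ne\emptyset). \tag{2.2}$$

Let $Y(t)$ be the state just after the service of slot $t$, so that $Z(t+1)=Y(t)\oplus A(t)$. Put $T:=\min\{t\ge1:Y(t)=\theta\}$. The visits of $Y$ to $\theta$ divide time into an initial period followed by *cycles*. Throughout we assume:

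**(H)** *Under $g_0$, the sum $\sum_{t=1}^Th(X(t))$ has a finite mean, given any value of $Z(1)$ or of $Y(0)$.*

We use the following standard fact [8, Chapters 1 and 3].

**(F)** *Let $(\zeta_t,\zeta_t')$ be i.i.d. pairs of nonnegative integer variables with finite moments of order $p\ge2$, and let $E\zeta_1<1$. Then $B:=\min\{t\ge1:\zeta_1+\cdots+\zeta_t=t-1\}$ has mean $(1-E\zeta_1)^{-1}$, and both $B$ and $\zeta'_1+\cdots+\zeta'_B$ have finite moments of order $p$.*

Take for $\zeta_t$ the work arriving in a slot. Under a nonidling policy with initial work $v$, the time $T$ is at most a sum of $v+1$ copies of $B$, so $ET^2<\infty$. Up to time $T$ at most $T$ customers are present, and ages increase by at most $T$. Hence (H) holds if $h(x)=O((|x|+x_1)^p)$ for some $p\ge1$ and the arrivals have finite moments of order $p+1$. For $h(x)=|x|$ it is automatic.

To compare policies, we give them the same arrivals and the same service requirements.

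**Lemma 2.1.** *For every policy there is a nonidling policy with at least as many departures of each class by each time. All nonidling policies have the same cycles, and under each of them $h(X(t))$ lies between its values under $g_K$ and $g_0$.*

**Proof.** Given $u$, let $u'$ simulate $u$. Whenever $u$ serves a nonempty class on which both have so far spent equally many slots, $u'$ serves that class too. Otherwise $u'$ serves any nonempty class. Then $u'$ is never behind $u$ on any class, so it has observed every service outcome that the simulation requires.

The total work obeys the same recursion under all nonidling policies. The work of class 0 is least under $g_K$. The combined work of the other classes is least under $g_0$, so that of class 0 is then greatest. Finally, $h(dx)\le h(x)$. ∎

For a multiplier $\omega\ge0$ put $\ell(y):=\omega h(x)+\sum_kc_kn_k$. Let $J_z^\omega(u)$ be the limsup average of $\ell$, defined as in (1.1). Then $J^\omega_z(u)\le C_z(u)+\omega V_z(u)$.

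**Theorem 2.1.**

*(i) For a stationary nonidling policy $f$, the averages $C(f)$, $V(f)$ and $J^\omega(f)$ do not depend on $z$. Each equals the corresponding expected total over a cycle divided by the mean cycle length.*

*(ii) These averages are continuous in $f$ under pointwise convergence of the action probabilities.*

*(iii) Let $J$ be a constant. If $E_u\sum_{t=1}^T\ell(Z(t))\ge J\,ET$ for every nonidling $u$ started from $Y(0)=\theta$, then $J_z^\omega(u)\ge J$ for all $u$ and $z$.*

**Proof.** By Lemma 2.1, the cost of a cycle under any nonidling policy is at most $S$, defined as $T^2\max_kc_k$ plus $\omega$ times the penalty of the cycle under $g_0$. By (H), $S$ is integrable. The same holds for the initial period. So (i) is the renewal-reward theorem.

Given the arrivals and requirements of a cycle, its expected totals are polynomials in finitely many action probabilities. Dominated convergence gives (ii).

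For (iii), we may take $u$ nonidling and $J\ge0$. Let $\nu(t)$ be the number of cycles begun by time $t$. The event $\{\nu(t)\ge i\}$ is determined before cycle $i$, and given the past, $u$ acts in that cycle as a nonidling policy started from $\theta$. The expected cost of the first $\nu(t)$ cycles is therefore at least $J$ times their expected length, hence at least $Jt-O(1)$. For any $a>0$, the expected part of this cost incurred after time $t$ is at most $a+E\nu(t)\,E[S;S>a]$. Since $E\nu(t)=O(t)$, we conclude by letting $t\to\infty$ and then $a\to\infty$. ∎

We next describe the arrivals seen by classes $0,\ldots,k$ when the slots given to higher classes are deleted. A *$K$-block* is one arrival vector. Given the law of a $k$-block, $k\ge1$, start with class $k$ empty and feed in independent $k$-blocks $\xi_1,\xi_2,\ldots$, serving class $k$ once between consecutive blocks. Let $B$ be the first index such that class $k$ is empty just after $\xi_B$. The concatenation $\xi_1\cdots\xi_B$ is a *$(k-1)$-block*.

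By (F), Wald's identity and induction, a $k$-block has mean length

$$m_k=\Big(1-\sum_{j>k}\rho_j\Big)^{-1},$$

its class-$j$ arrivals have mean $m_k\lambda_j$ and a finite second moment, and $EB=(1-m_k\rho_k)^{-1}=m_{k-1}/m_k$.

A $k$-block acts on $\mathcal S_k:=\mathcal X\times\mathbf N^k$ by repeated application of $\oplus$, the classes above $k$ being ignored. Define

$$\mathcal A_kw(y):=E\,w(y\oplus\xi_1),\qquad Q_kw(x):=E\sum_{t=0}^{B-1}w(x\oplus\xi_1\oplus\cdots\oplus\xi_t).$$

Let $y-e_j$ be the state after a class-$j$ departure, and put

$$P_jw(y):=\mu_jw(y-e_j)+(1-\mu_j)w(y),\qquad \nabla w:=w-P_0w,$$

with $P_0w(\emptyset)=w(\emptyset)$. The operators $P_j$ commute with one another. By (2.2) and its obvious analogue for the other classes,

$$P_j\mathcal A_kw=\mathcal A_kP_jw\ \text{ where class $j$ is nonempty},\qquad \nabla Q_kw=Q_k\nabla w\ \text{ on }\mathcal X^*. \tag{2.3}$$

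Finally, for a function $r$ on $\mathcal X^*$ let

$$Ir(x):=\mu_0^{-1}\sum_{i=0}^{|x|-1}r(d^ix).$$

Up to an additive constant, $Ir$ is the only function on $\mathcal X$ with $\nabla Ir=r$ on $\mathcal X^*$.

## III. THE STRUCTURE OF THE OPTIMAL POLICY

Fix $\omega\ge0$, and write $G^\pm:=\max(\pm G,0)$. Starting from $r_K:=\omega\mathcal A_K\nabla h$, define functions on $\mathcal X^*$, for decreasing $k$, by

$$G_k=r_k-m_k\gamma_k+\mathcal A_kP_0G_k^+\qquad(0\le k\le K), \tag{3.1}$$

$$r_{k-1}=Q_k\,(m_k\gamma_k-G_k^-)\qquad(1\le k\le K). \tag{3.2}$$

Here $G_k^+(\emptyset):=0$, and $G_k$ is the smallest solution of (3.1). It is the value of serving class 0 at least once and then stopping optimally, when each step earns $r_k-m_k\gamma_k$.

Put $\Phi_k:=IG_k^+$. Let $H(x)$ be the expected total penalty under $g_K$, from a state $Y(0)$ with class-0 list $x$, up to the first $t\ge1$ at which class 0 is empty in $Y(t)$. It is finite by (H) and Lemma 2.1.

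**Lemma 3.1.** *The functions $G_k$ are finite, nondecreasing in $x$, and nondecreasing and continuous in $\omega$. Moreover:*

*(i) $G_k^-\le m_k\gamma_k$, and in particular $G_0\ge0$;*

*(ii) $G_k(x)\ge0$ implies $G_{k-1}(x)\ge0$;*

*(iii) $\Phi_k=O(|x|^2)$ for $k<K$, while $\Phi_K\le\omega H$ and $\mathcal A_KP_0\Phi_K\le\omega H$.*

**Proof.** Consider class 0 alone, receiving one $k$-block and then one service at each step. For $r\ge0$, let $\Gamma_kr(x)$ be the expected sum of $r$ along this chain, started at $x$, before it reaches $\emptyset$. Then $\Gamma_kr=r+\mathcal A_kP_0\Gamma_kr$ on $\mathcal X^*$. Since $m_k\rho_0<1$, we have $\Gamma_k1=|x|/(\mu_0-m_k\lambda_0)$.

Suppose $r_k$ is nonnegative and nondecreasing, as $r_K$ is. Iterating (3.1) from $r_k-m_k\gamma_k$ gives an increasing sequence whose limit is the smallest solution. By (2.1), every iterate is nondecreasing in $x$. Induction on the iterates also shows that $G_k$ increases with $r_k$ and that

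$$r_k-m_k\gamma_k\le G_k\le\Gamma_kr_k,\qquad|G_k-\tilde G_k|\le\Gamma_k|r_k-\tilde r_k|, \tag{3.3}$$

where the tilde refers to a second multiplier. This gives (i). By (3.2), $r_{k-1}$ is then nondecreasing, with values in $[0,m_{k-1}\gamma_k]$, so the induction on $k$ continues. The bound in (iii) for $k<K$ follows from (3.3).

For $k=K$, use the same arrivals and service outcomes for all starting points. By (2.2), the chain started at $d^ix$ is, until it empties, the image under $d^i$ of the chain started at $x$. Since $\sum_{i\ge0}\nabla h(d^ix')=\mu_0h(x')$ for every list $x'$, summing over $i$ gives $I\Gamma_Kr_K\le\omega H$. Thus $G_K$ is finite and $\Phi_K\le\omega H$. Conditioning $H$ on the first step, and using $\Phi_K(\emptyset)=0$, gives $\mathcal A_KP_0\Phi_K\le\omega H$.

Monotonicity in $\omega$ passes down the recursion. So does continuity, by (3.3) and dominated convergence.

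Finally, if $G_k(x)\ge0$, then $G_k^-$ vanishes at every $x'\ge x$. By (2.1), $r_{k-1}(x)=m_{k-1}\gamma_k\ge m_{k-1}\gamma_{k-1}$, and (3.3) gives (ii). ∎

By (2.3) and (3.1),

$$Ir_k+\mathcal A_kP_0\Phi_k-\Phi_k=I(m_k\gamma_k-G_k^-)+\text{constant}. \tag{3.4}$$

Indeed, on $\mathcal X^*$ the operator $\nabla$ maps the left side to $r_k+\mathcal A_kP_0G_k^+-G_k^+=m_k\gamma_k+G_k-G_k^+$.

For a function $W$ on $\mathcal S_k$, let $MW(y)$ be the minimum of $P_jW(y)$ over the nonempty classes $j$, with $MW(\theta):=W(\theta)$. The next lemma solves the optimality equation by adding one class at a time.

**Lemma 3.2.** *For $k=0,\ldots,K$ there are a constant $J_k$ and a function $W_k$ on $\mathcal S_k$ such that $W_k-\Phi_k=O(1+|y|^2)$ and*

$$W_k+J_k=Ir_k+m_k\sum_{j=1}^kc_jn_j+\mathcal A_kMW_k. \tag{3.5}$$

*The regrets $R^k_j:=P_jW_k-MW_k\ge0$, defined where class $j$ is nonempty, satisfy*

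$$R_0^k(y)=0\ \text{ if }x\ne\emptyset,\ G_\kappa(x)\ge0;\qquad R^k_\kappa(y)=\sum_{j=\kappa}^kG_j^+(x)\ \text{ if }\kappa\ge1. \tag{3.6}$$

**Proof.** For $k=0$ take $W_0:=\Phi_0$ and use (3.4). Now let $k\ge1$, assume the result for $k-1$, and identify $\mathcal S_{k-1}$ with $\{n_k=0\}\subset\mathcal S_k$. By Lemma 3.1(iii), $W_{k-1}=O(1+|y|^2)$.

*Step 1: an auxiliary cost.* Put

$$F(y):=I(m_k\gamma_k-G_k^-)(x)+m_k\sum_{j=1}^kc_jn_j=O(|y|).$$

Where classes $j<k$ and $k$ are both nonempty, $P_jF-P_kF=\delta_j\ge0$, with

$$\delta_0:=G_k^-(x),\qquad\delta_j:=m_k(\gamma_k-\gamma_j)\quad(j\ge1).$$

In this proof, let $Y(0)=y$, let $Z(t)=Y(t-1)\oplus\xi_t$ with independent $k$-blocks $\xi_t$, and let $Y(t)$ result from serving class $k$ in $Z(t)$. Stop at the first time $\sigma\ge1$ at which class $k$ is empty in $Z(\sigma)$. For a constant $a$ to be chosen, define

$$U(y):=E\Big[\sum_{t=0}^{\sigma-1}\big(F(Y(t))-a\big)+MW_{k-1}(Z(\sigma))\Big].$$

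Given the initial class-$k$ work $v$, the first $\sigma$ blocks form $v+1$ independent $(k-1)$-blocks. Thus $\sigma$ and the number of arrivals up to $\sigma$ have second moments $O(1+n_k^2)$, and $U=O(1+|y|^2)$.

Let $\hat U:=P_kU$ on $\{n_k\ge1\}$ and $\hat U:=MW_{k-1}$ on $\{n_k=0\}$. Conditioning on the first step gives

$$U+a=F+\mathcal A_k\hat U. \tag{3.7}$$

If $n_k=0$, then $\sigma=B$ and

$$U=Q_kI(m_k\gamma_k-G_k^-)+m_{k-1}\sum_{j=1}^{k-1}c_jn_j+\mathcal A_{k-1}MW_{k-1}-aEB+\text{constant},$$

where the constant does not depend on $a$. By (2.3) and (3.2), the first term is $Ir_{k-1}$ plus a constant. By (3.5) for $k-1$, we can therefore choose $a$ so that $U=W_{k-1}$ on $\{n_k=0\}$.

*Step 2: the auxiliary regrets.* Where class $j$ is nonempty, put $D_j:=P_jU-\hat U$. Then $D_k=0$, and $D_j=R_j^{k-1}$ on $\{n_k=0\}$. Where $j<k$ and $k$ are both nonempty,

$$P_j\hat U=P_jP_kU,\qquad P_k\hat U=P_kP_jU-P_kD_j.$$

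Applying $P_j-P_k$ to (3.7) and using (2.3), we obtain at such states

$$D_j=\delta_j+\mathcal A_kP_kD_j.$$

Iterate this relation up to the first time $\tau<\sigma$ at which class $k$ is empty in $Y(\tau)$. Class $j$ stays nonempty meanwhile. Since $D_j=O(1+|y|^2)$ and the number of arrivals up to $\sigma$ is square integrable, dominated convergence gives

$$D_j(y)=E\Big[\sum_{t=0}^{\tau-1}\delta_j(Y(t))+R_j^{k-1}(Y(\tau))\Big]\ge0. \tag{3.8}$$

Suppose that $n_k\ge1$, $x\ne\emptyset$ and $G_k(x)\ge0$. Along the path in (3.8) the class-0 list only increases, so $G_k$ stays nonnegative and $\delta_0$ stays zero. By Lemma 3.1(ii) and (3.6) for $k-1$, also $R_0^{k-1}(Y(\tau))=0$. Hence $D_0(y)=0$. Together with the induction hypothesis on $\{n_k=0\}$, this shows that

$$D_0(y)=0\quad\text{whenever }x\ne\emptyset\text{ and }G_\kappa(x)\ge0. \tag{3.9}$$

*Step 3: the true cost.* Put $W_k:=U+\Phi_k$. For every nonempty class $j$,

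$$P_jW_k=\hat U+P_0\Phi_k+\big[D_j+G_k^+(x)\,\mathbf 1(j\ne0)\big].$$

All the brackets are nonnegative. For $j=\kappa\ge1$ the bracket equals $\sum_{i=\kappa}^kG_i^+(x)$, by $D_k=0$ if $\kappa=k$ and by induction if $\kappa<k$.

In each state $y\neq\theta$ some bracket vanishes. If $x\ne\emptyset$ and $G_\kappa(x)\ge0$, it is that of class 0, by (3.9). Otherwise $\kappa\ge1$, and it is that of class $\kappa$, by Lemma 3.1(ii).

Consequently $MW_k=\hat U+P_0\Phi_k$, which also holds at $\theta$. The brackets are thus the regrets, and (3.6) follows. Adding (3.4) and (3.7) gives (3.5). ∎

For $k=1,\ldots,K$ define

$$\underline\Pi_k(\omega):=\{x\in\mathcal X^*:G_j(x)>0\text{ for some }j\ge k\},\qquad\overline\Pi_k(\omega):=\{x\in\mathcal X^*:G_k(x)\ge0\}.$$

By Lemma 3.1 these sets are closed upward, decrease with $k$, and satisfy $\underline\Pi_k\subseteq\overline\Pi_k$. For $j=0,\ldots,K$, let $g_{\omega,j}$ be the promotion rule with $\Pi_k=\overline\Pi_k(\omega)$ for $k\le j$ and $\Pi_k=\underline\Pi_k(\omega)$ for $k>j$. As in [12], $[g,g';q]$ denotes the policy that, independently in each slot, follows $g$ with probability $q$ and $g'$ otherwise.

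**Theorem 3.1.** *Let $h$ be a convex penalty satisfying (H), and let $\omega\ge0$. Each rule $g_{\omega,j}$, and each policy $[g_{\omega,j-1},g_{\omega,j};q]$, minimizes $J^\omega_z(u)$ over all policies, for every initial state $z$.*

**Proof.** By (2.3), $\mathcal A_K\ell=Ir_K+\sum_jc_jn_j+\text{constant}$. So (3.5) reads

$$W_K+J=\mathcal A_K(\ell+MW_K)$$

for some constant $J$. Start a nonidling policy $u$ from $Y(0)=\theta$. Let $R(s)$ be the regret $R^K_j(Z(s))$ of the class $j$ served in slot $s$, with $R(s):=0$ if $Z(s)=\theta$. Then

$$E_u\sum_{s=1}^{T\wedge t}\big(\ell(Z(s))-J\big)+E_uW_K(Y(T\wedge t))-W_K(\theta)=E_u\sum_{s=1}^{T\wedge t}R(s).$$

On $\{t<T\}$ we have $(W_K-\Phi_K)(Y(t))=O(1+T^2)$. By Lemmas 3.1(iii) and 2.1, $\Phi_K(Y(t))$ is at most $\omega$ times the conditional mean of the penalty remaining in the cycle. Hence $E_u[\,|W_K(Y(t))|;\,t<T]$ is finite and tends to 0, by (H). In the limit,

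$$E_u\sum_{s=1}^T\ell(Z(s))=J\,ET+E_u\sum_{s=1}^TR(s). \tag{3.10}$$

By Theorem 2.1(iii), no policy has average cost below $J$. The policies in the statement serve class 0 only if $G_\kappa(x)\ge0$. They serve class $\kappa\ge1$ only if $G_i^+(x)=0$ for all $i\ge\kappa$. By (3.6) their regrets vanish, so they attain $J$ by Theorem 2.1(i). ∎

We can now state the main result.

**Theorem 3.2.** *Let $h$ be a convex penalty satisfying (H). The following hold for every initial state.*

*(i) If $\alpha<V(g_K)$, no policy satisfies (1.2).*

*(ii) If $\alpha=V(g_K)$, the promotion rule with $\Pi_k=\bigcup_{\omega}\overline\Pi_k(\omega)$ is constrained optimal.*

*(iii) If $V(g_K)<\alpha<V(g_0)$, there are $\omega\ge0$, $j\in\{1,\ldots,K\}$ and $q\in[0,1]$, not depending on the initial state, such that $f:=[g_{\omega,j-1},g_{\omega,j};q]$ satisfies $V(f)=\alpha$ and is constrained optimal.*

*(iv) If $\alpha\ge V(g_0)$, then $g_0$ is constrained optimal.*

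**Proof.** Part (i) follows from Lemma 2.1. For $\omega=0$ the recursion gives $r_k=0$ and $G_k=-m_k\gamma_k$. Hence $g_{0,0}=g_0$, and (iv) follows from Theorem 3.1.

For any policy $f$ of Theorem 3.1 and any $u$ with $V_z(u)\le\alpha$,

$$C(f)+\omega V(f)\le J_z^\omega(u)\le C_z(u)+\omega\alpha. \tag{3.11}$$

Comparison with $g_K$ gives in the same way, for $\omega>0$,

$$V(g_K)\le V(g_{\omega,K})\le V(g_K)+C(g_K)/\omega. \tag{3.12}$$

In case (ii), these inequalities show that $C(g_{\omega,K})\le C_z(u)$ for every feasible $u$, and that $V(g_{\omega,K})\to\alpha$ as $\omega\to\infty$. The rules $g_{\omega,K}$ converge pointwise to the stated rule, so Theorem 2.1(ii) applies.

In case (iii), let $\omega:=\inf\{\omega'\ge0:V(g_{\omega',K})\le\alpha\}$, which is finite by (3.12). Since the $G_k$ are continuous and nondecreasing in the multiplier, we have pointwise

$$g_{\omega',K}\to g_{\omega,K}\ \text{ as }\omega'\downarrow\omega,\qquad g_{\omega',0}\to g_{\omega,0}\ \text{ as }\omega'\uparrow\omega.$$

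The first limit gives $V(g_{\omega,K})\le\alpha$.

We claim that $V(g_{\omega,0})\ge\alpha$. If $\omega=0$, this holds because $g_{0,0}=g_0$. Otherwise take $\omega'<\omega''<\omega$. Adding the two inequalities that express the optimality of $g_{\omega',0}$ and $g_{\omega'',K}$ against each other gives $V(g_{\omega',0})\ge V(g_{\omega'',K})>\alpha$. The second limit proves the claim.

There is therefore a $j$ with $V(g_{\omega,j-1})\ge\alpha\ge V(g_{\omega,j})$. By Theorem 2.1(ii), some $q$ gives $V(f)=\alpha$. Then (3.11) yields $C(f)\le C_z(u)$ for every feasible $u$. ∎

**Remark 3.1.** Let $h(x)=|x|$. Going down from $k=K$, we find $G_k\equiv m_k(\omega\mu_0-\gamma_k)$ as long as $\gamma_k\ge\omega\mu_0$. At the first $k$ with $\gamma_k<\omega\mu_0$, we find $G_k>0$ everywhere. Thus $g_{\omega,j-1}$ and $g_{\omega,j}$ are static rules, and they either coincide or equal $g_{j-1}$ and $g_j$. This is the policy of [12, Theorem 3.1].

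**Remark 3.2.** Simpler rules do not suffice in general. Take $K=1$, $c_1>0$ and $h(x)=\sum_ix_i$, with arrivals of full support and finite third moments. Let $1^b$ be the list of $b$ ones.

By continuity, $G_1(1^1)<0$ for small $\omega>0$. Iterating (3.1) $b$ times gives

$$G_1^+(1^b)\ge\sum_{t=0}^{b-1}\big(\omega\mu_0(t+2)-\gamma_1\big),$$

which is positive for large $b$. By (3.8) and (3.6), serving class 0 has positive regret in the state $(1^1,1)$, and serving class 1 has positive regret in $(1^b,1)$. Either state can open a cycle.

By (3.10), every stationary nonidling policy that sees class 0 only through the age of its oldest customer is therefore strictly suboptimal for $J^\omega$. Such a policy is also not constrained optimal at the level $\alpha=V(g_{\omega,0})$. This applies to the randomized rules of [12] and to all rules based on a nondecreasing index of age.

Combining Theorem 3.1 with the idea of time sharing [1], [4] covers any number of constraints. Call $\ell=h+\sum_kc_kn_k$ *admissible* if $c_k\ge0$ and $h$ is a convex penalty satisfying (H). Write $J_\ell$ for its limsup average. Let $\mathcal G$ be the set of promotion rules built on all orderings of classes $1,\ldots,K$.

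**Theorem 3.3.** *For every policy $u$ and initial state there is a probability measure $\pi$ on $\mathcal G$ with the following property. The policy $u_\pi$ that draws a rule from $\pi$ afresh for each cycle satisfies $J_\ell(u_\pi)\le J_\ell(u)$ for all admissible $\ell$ simultaneously.*

**Proof.** The set $\mathcal G$ is compact and metrizable under pointwise convergence, and $J_\ell$ is continuous on it by Theorem 2.1(ii). Cycle lengths do not depend on the rule, so $J_\ell(u_\pi)=\int J_\ell\,d\pi$. By weak compactness of the set of measures $\pi$, it suffices to treat finitely many costs $\ell_i$, with each $J_{\ell_i}(u)$ finite.

The vectors $(\int J_{\ell_i}d\pi)_i$ form a compact convex set. If none lay below $(J_{\ell_i}(u))_i$, separation would give weights $w_i\ge0$ such that $\ell:=\sum_iw_i\ell_i$ satisfies

$$J_\ell(g)>\sum_iw_iJ_{\ell_i}(u)\ge J_\ell(u)\qquad\text{for all }g\in\mathcal G.$$

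Since $\ell$ is admissible, this contradicts Theorem 3.1. ∎

## IV. THE OPTIMAL THRESHOLDS

In this section $h(x)=\varphi(|x|)$. The functions in (3.1)-(3.2) then depend only on $b=|x|$, and the promotion sets are given by $K$ thresholds. The stopping problems can be solved explicitly.

Let $a_i$ be the numbers of class-0 arrivals in independent $k$-blocks, and let $\beta_i$ be independent Bernoulli($\mu_0$) variables. Let $L_k$ have the stationary law of the recursion $L\mapsto(L+a_i-\beta_i)^+$. For $b\ge1$ put

$$\Lambda_k(b):=E\,r_k(b+L_k)-m_k\gamma_k.$$

**Theorem 4.1.** *Let $h(x)=\varphi(|x|)$ be a convex penalty satisfying (H). Then $\overline\Pi_k=\{b\ge1:\Lambda_k(b)\ge0\}$ and*

$$G_k^+(b)=\frac1{\mu_0-m_k\lambda_0}\sum_{i=1}^b\Lambda_k(i)^+. \tag{4.1}$$

*If $\varphi$ is strictly convex and all $c_k>0$, the policy of Theorem 3.2(iii) uses its coin for at most one value of the pair $(|x|,\kappa)$.*

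**Proof.** Drop the index $k$, and put $s:=(\mu_0-m\lambda_0)^{-1}$. The chain used in Lemma 3.1 takes mean time $s$ to fall from $b$ to $b-1$. During this time its excess over $b$ performs one regeneration cycle of the recursion defining $L$. The expected sum of $r-m\gamma$ during the fall is thus $s\Lambda(b)$.

For $a\ge1$ put $F_a(b):=s\sum_{i=a}^b\Lambda(i)$, an empty sum being 0. This is the expected sum until the chain falls below $a$, so

$$F_a=r-m\gamma+\mathcal AP_0F_a\quad\text{on }\{b\ge a\}. \tag{4.2}$$

Let $b^*$ be the least $b\ge1$ with $\Lambda(b)\ge0$, or $\infty$ if there is none. Since $\Lambda$ is nondecreasing, $F:=F_{b^*}$ is the right side of (4.1). The function $\tilde G:=r-m\gamma+\mathcal AP_0F$ is nondecreasing, and equals $F\ge0$ on $\{b\ge b^*\}$.

We check that $\tilde G<0$ below $b^*$. If $b^*=\infty$, then $\tilde G=r-m\gamma\le\Lambda<0$. If $1<b^*<\infty$, put $a:=b^*-1$, so that $F_a=F+s\Lambda(a)\mathbf 1(b\ge a)$. Then (4.2) at $b=a$ gives $\tilde G(a)=ps\Lambda(a)<0$, where $p>0$ is the probability of a downward step.

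Hence $\tilde G^+=F$, so $\tilde G$ solves (3.1) and $G\le\tilde G$. Conversely, iterating $G^+\ge r-m\gamma+\mathcal AP_0G^+$ until the chain falls below $b^*$ gives $G^+\ge F$, and so $G\ge\tilde G$. This proves the first two assertions.

If all $c_k>0$, then $g_{0,j}=g_0$ for every $j$, so $\omega>0$ in Theorem 3.2(iii). For strictly convex $\varphi$ we show, by downward induction on $k$, that

$$b\ge1,\quad b+1\notin\underline\Pi_k\quad\Longrightarrow\quad G_k(b)<G_k(b+1)\le0.$$

By (3.1) it suffices to have $r_k(b)<r_k(b+1)$. For $k=K$ this is strict convexity. For $k<K$ we have $b+1\notin\underline\Pi_{k+1}$, so $G^-_{k+1}(b)>G^-_{k+1}(b+1)$, and the term $t=0$ of $Q_{k+1}$ in (3.2) gives the strict inequality.

Thus $b\in\overline\Pi_k$ implies $b+1\in\underline\Pi_k$, and the two sets differ in at most one point. ∎

Formulas (4.1), (3.1) and (3.2) give the thresholds one after another. The highest is particularly simple. If $N$ is the equilibrium class-0 line length under $g_K$, then

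$$\Lambda_K(b)=\omega\mu_0\,E\big[\varphi(b+N)-\varphi(b+N-1)\big]-\mu_Kc_K. \tag{4.3}$$

For a second-moment constraint and $\omega>0$, the set $\overline\Pi_K$ therefore consists of the $b\ge1$ with

$$b\ \ge\ \frac{\mu_Kc_K}{2\omega\mu_0}+\frac12-\frac{\operatorname{Var}A_0+\lambda_0(1-\lambda_0)}{2(\mu_0-\lambda_0)},$$

where the last fraction is $EN$, taken from [12, (2.1)].

**Remark 4.1.** We do not obtain the multiplier or the bias factor $q$ in closed form. If the coin is tossed once per cycle instead of once per slot, the policy still minimizes $J^\omega$ and $V$ becomes affine in $q$. The bias then follows from $V(g_{\omega,j-1})$ and $V(g_{\omega,j})$ by interpolation. Our results do not cover nonconvex penalties, such as the probability of missing a deadline, or nonlinear penalties on two or more classes.

## APPENDIX

We show that Theorems 3.1, 3.2 and 4.1 hold in continuous time. Let the arrivals be Poisson and the service times exponential with rates $\eta_k$, with preemption allowed. Let costs accrue continuously. Ages are now real numbers, $h$ is assumed Borel, and (H) is read with an integral in place of the sum.

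Generate the completions from a Poisson clock of rate $\eta:=\max_k\eta_k$. At a tick, the class $k$ in service loses its oldest customer with probability $\mu_k:=\eta_k/\eta$. Let $Z(t)$ and $Y(t)$ be the states just before and just after the $t$-th tick. Only the choices in force at the ticks affect the state, so every policy induces a policy for this embedded system. Conversely, a stationary policy for the embedded system is implemented by applying it to the current state at all times.

An arrival vector is replaced by the record of an interval between ticks: its duration, the ages of its class-0 arrivals at its end, and the numbers of other arrivals. These records are i.i.d. with all moments finite, and $\lambda_k$ now denotes the mean number of class-$k$ arrivals per record. The operation $\oplus$ adds the duration to all existing ages and appends the new ones, so (2.1) and (2.2) remain true. No other property of $\oplus$ was used. Countability of the state space was needed only in Theorem 3.3.

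By the compensation formula for the Poisson clock, the expected integral of a cost over a cycle is $\eta^{-1}$ times the expected sum of its values at $Z(1),\ldots,Z(T)$. The mean duration of a cycle is $\eta^{-1}ET$. Hence Theorem 2.1 holds for continuous-time averages, with the same proof, and the three theorems follow.

Two cases with $K=1$ deserve mention.

* For $h(x)=\varphi(|x|)$, the variable $N$ in (4.3) is geometric, and the first term of (4.3) is, up to the factor $\eta$, the Whittle index of [3] for the cost $\omega\varphi$. Under (H), that heuristic is thus exactly optimal when the other class has a linear cost.
* For $h(x)=\sum_ic(x_i)$, with $c$ nonnegative and nondecreasing, the Lagrangian problem with $\omega=1$ is the problem of [7]. Theorem 3.1 solves it over all policies whenever (H) holds, for instance when $c$ grows at most polynomially. Serving class 0 out of order cannot help (compare [10, Lemma 3.1]), because removing the oldest customer leaves the smallest list for $\le$, and $h$ is nondecreasing.

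## REFERENCES

[1] Altman, E. and Shwartz, A. (1989) Optimal priority assignment: a time sharing approach. *IEEE Trans. Automat. Contr.* **34**, 1098-1102.

[2] Ansell, P. S., Glazebrook, K. D., Mitrani, I. and Niño-Mora, J. (1999) A semidefinite programming approach to the optimal control of a single server queueing system with imposed second moment constraints. *J. Oper. Res. Soc.* **50**, 765-773.

[3] Ansell, P. S., Glazebrook, K. D., Niño-Mora, J. and O'Keeffe, M. (2003) Whittle's index policy for a multi-class queueing system with convex holding costs. *Math. Methods Oper. Res.* **57**, 21-39.

[4] Bertsimas, D., Paschalidis, I. Ch. and Tsitsiklis, J. N. (1995) Branching bandits and Klimov's problem: achievable region and side constraints. *IEEE Trans. Automat. Contr.* **40**, 2063-2075.

[5] Buyukkoc, C., Varaiya, P. and Walrand, J. (1985) The cμ rule revisited. *Adv. Appl. Prob.* **17**, 237-238.

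[6] Girard, C., Green, L. V., Lewis, M. E. and Xie, J. (2020) Two-class constrained optimization with applications to queueing control. *Naval Res. Logist.*, doi:10.1002/nav.21893.

[7] Gurushankar, K., Li, Z., Harchol-Balter, M. and Scheller-Wolf, A. (2026) LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960.

[8] Gut, A. (2009) *Stopped Random Walks*, 2nd ed. Springer, New York.

[9] Klimov, G. P. (1974) Time-sharing service systems I. *Theory Probab. Appl.* **19**, 532-551.

[10] Li, Z., Gurushankar, K., Harchol-Balter, M. and Scheller-Wolf, A. (2025) Improving upon the generalized cμ rule: a Whittle approach. arXiv:2504.10622.

[11] Makowski, A. M. and Shwartz, A. (1993) On constrained optimization of the Klimov network and related Markov decision processes. *IEEE Trans. Automat. Contr.* **38**, 354-359.

[12] Nain, P. and Ross, K. W. (1985) *Optimal priority assignment with hard constraints.* Rapport de Recherche 459, INRIA.

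[13] Niño-Mora, J. (2000) *Beyond Smith's rule: an optimal dynamic index rule for single machine stochastic scheduling with convex holding costs.* Working Paper 514, Universitat Pompeu Fabra.

[14] Tsitsiklis, J. N. (1994) A short proof of the Gittins index theorem. *Ann. Appl. Probab.* **4**, 194-199.

[15] Van Mieghem, J. A. (1995) Dynamic scheduling with convex delay costs: the generalized cμ rule. *Ann. Appl. Probab.* **5**, 809-833.

[16] Whittle, P. (1980) Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B* **42**, 143-149.
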